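\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\B}{\mathbf{B}}
\newcommand{\Acov}{A_{\mathrm{cov}}}

\title{A Short Proof of Polynomial-Time Convergence for\\
Cooperative Caching with Fixed-Capacity Caches on a Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Base stations with overlapping coverage can coordinate their caches by taking turns, each one switching to a best set of files whenever this lowers its local miss probability. Avrachenkov, Goseling and Serbetci stated that, for base stations on a grid and polynomially scaling file popularities, this round-robin best response dynamics reaches a Nash equilibrium in a number of iterations that is polynomial in the network size $N$ and the catalog size $J$.

We give a short, self-contained proof. For fixed cache capacity, coverage radius and grid spacing, we show that $O(N^2)$ iterations suffice, whatever the catalog size and the popularities. The reason is that the popularities affect the dynamics only through the signs of a bounded number of linear forms. We also show, with two caches, that the lower bound on the gain per update used in the original argument is false.
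\end{abstract}

\section{Introduction}

A file that is stored at a base station can be delivered without loading the backhaul. When a user is within reach of several base stations, storing the same files in all of them wastes memory, so neighbouring caches should coordinate. Avrachenkov, Goseling and Serbetci~\cite{AGS17} proposed a simple way to do so: the caches take turns, and each one stores the files that are most useful given what its neighbours hold.

Our aim is a simple proof of their main complexity result~\cite[Theorem~6]{AGS17}. It concerns $N$ caches of capacity $K$, located on a grid of spacing $d$ and covering discs of radius $r$, and a catalog of $J$ files whose popularities are at least inverse polynomial in $J$. It asserts that under round-robin scheduling a Nash equilibrium is reached within
\begin{equation}\label{eq:target}
\kappa_1^{-1}N^2J^{\kappa_2}
\end{equation}
iterations, for constants $\kappa_1>0$ and $\kappa_2\ge 0$. As in~\cite[Section~4.4]{AGS17}, complexity is measured in $N$ and $J$. We treat $K$, $r$ and $d$ as fixed parameters, on which constants may depend.

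The argument in~\cite{AGS17} uses three lemmas to bound from below the gain of a single update. However, two files can be almost equally useful to a cache, and exchanging them then gains almost nothing. We do not estimate gains at all. Whether an update is an improvement depends only on the sign of a linear form in the popularities, and only a bounded number of forms can occur. There are therefore only finitely many kinds of popularity vector, and we can measure progress with one fixed vector of each kind.

The paper contributes the following:
\begin{itemize}
\item We prove that for fixed $K$, $r$ and $d$ the round-robin dynamics on a grid reaches a Nash equilibrium within $CN^2$ iterations, where $C=C(K,r,d)$. This is~\eqref{eq:target} with $\kappa_2=0$, and it needs no assumption on the popularities;
\item We give a counterexample to the bound on the gain per update in~\cite[Theorem~5]{AGS17}. The new proof therefore also closes a gap in the original one.
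\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} recalls the model. Section~\ref{sec:game} contains the whole proof, which relies on no outside result. Section~\ref{sec:discussion} comments on its scope, and Appendix~\ref{app:example} gives the counterexample.

\section{Related work}\label{sec:related}

Shanmugam et al.~\cite{femto} study file placement for users who can reach several caches and show that finding the optimum is NP-hard. The formulation as a potential game, in the sense of Monderer and Shapley~\cite{MS96}, is due to~\cite{AGS17}. In~\cite{AGS19} the same authors extend it to coded video and prove convergence in finite time, without a bound on the number of iterations. We know of no argument for~\eqref{eq:target} other than the one in~\cite{AGS17}.

Several of our ingredients come from~\cite{AGS17}: the potential function (Theorem~1 there), the form of a best response (Theorems~2 and~3), the fact that a grid produces only finitely many overlap areas (Appendix~A), and the fact that only a bounded number of files are worth storing (Theorem~7). We reprove each of them in a few lines. In~\cite{AGS17} the last fact serves only to bound the cost of one iteration. Here it also bounds the number of iterations.

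Replacing the weights of a potential by more convenient ones that keep every improving move improving is an established idea. Poljak~\cite{Poljak} uses it for local search for the maximum cut in cubic graphs. Ieong et al.~\cite{Ieong} and Ackermann et al.~\cite{ARV} use it for singleton and matroid congestion games, where delays can be replaced by their ranks. Frank and Tardos~\cite{FT87} use simultaneous Diophantine approximation to compute bounded integer weights that preserve the signs of all linear forms with small integer coefficients.

Closest in method is the work of Ganian et al.~\cite[Theorem~6.5]{GHKM}. They apply the Frank--Tardos theorem to show that local search for subset problems with $k$ distinct weights and swaps of size at most $s$ takes $g(s,k)\,n^{O(1)}$ steps on instances of size $n$, for some function $g$. We apply the same principle to the caching game. Since our new weights appear only in the analysis, we need not compute them, and it is enough to pick one vector for each sign pattern.

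\section{Model and Problem Definition}\label{sec:model}

We use the discrete placement model of~\cite{AGS17}, written in terms of sets. Let $|A|$ denote the area of a region $A$, and let $D(x)$ be the closed disc of radius $r$ around $x$. The caches are located at distinct points $x_1,\dots,x_N$ of the grid $d\mathbb{Z}^2$. Cache $m$ covers $\bar A_m=D(x_m)$, and $\Acov=\bigcup_m\bar A_m$. Two caches are \emph{neighbours} if their discs intersect.

A user at a uniformly random point of $\Acov$ requests file $j\in\{1,\dots,J\}$ with probability $a_j$, where $a_1\ge\dots\ge a_J\ge0$. We put $a_j=0$ for $j>J$. Cache $m$ stores a set $B_m$ of $K\le J$ files. Under the placement $\B=(B_1,\dots,B_N)$, file $j$ is available in the region
\[
U_j(\B)=\bigcup_{m:\,j\in B_m}\bar A_m .
\]
The miss probability is therefore
\begin{equation}\label{eq:f}
f(\B)=1-\frac{H(\B)}{|\Acov|},\qquad\text{where}\quad H(\B)=\sum_{j=1}^J a_j\,|U_j(\B)| .
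\end{equation}
In the \emph{content placement game}, cache $m$ chooses $B_m$ to minimize the part of this probability that arises in its own disc,
\begin{equation}\label{eq:fm}
f^{(m)}(\B)=\frac{1}{|\Acov|}\sum_{j=1}^J a_j\,|\bar A_m\setminus U_j(\B)| .
\end{equation}

A \emph{best response} of cache $m$ is a set $B_m$ that minimizes $f^{(m)}$ with the other caches held fixed. A placement is a \emph{Nash equilibrium} if every cache holds a best response. In one \emph{iteration} of the best response dynamics, the scheduled cache keeps its content if that is a best response. Otherwise it switches to any best response, and we call the iteration \emph{improving}. This is the usual convention, and the proofs of Theorems~1 and~6 in~\cite{AGS17} use it too. Under \emph{round-robin} scheduling the iterations are grouped in \emph{rounds}, in each of which every cache is scheduled once.

\section{Potential Game Formulation}\label{sec:game}

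We first recall why the dynamics converges and what a best response looks like. We then count the iterations.

\subsection{Convergence analysis}

\begin{thm}[\cite{AGS17}]\label{thm:potential}
A change of $B_m$ changes $f^{(m)}$ and $f$ by the same amount. Hence every improving iteration strictly increases $H$, and the dynamics reaches a Nash equilibrium whenever each cache is scheduled infinitely often.
\end{thm}
\begin{proof}
The difference $f-f^{(m)}$ is the probability of a miss outside $\bar A_m$, which does not depend on $B_m$. The rest follows from~\eqref{eq:f} and the fact that there are finitely many placements.
\end{proof}

\subsection{Structure of the best response dynamics}

Let
\[
g_m(j)=\Bigl|\,\bar A_m\setminus\bigcup_{\ell\ne m:\,j\in B_\ell}\bar A_\ell\,\Bigr| .
\]
This is the area that $U_j$ gains when cache $m$ adds file $j$, and loses when cache $m$ drops it. It does not depend on $B_m$. By~\eqref{eq:fm} we have $|\Acov|\,f^{(m)}(\B)=\sum_{j\notin B_m}a_jg_m(j)$, so a best response consists of $K$ files with the largest \emph{scores} $a_jg_m(j)$.

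Let $P=\{x\in d\mathbb{Z}^2: 0<\|x\|_2\le 2r\}$ be the set of possible positions of a neighbour relative to a cache, and let $M$ be its number of points. Define
\[
L=K(M+1),\qquad
Q=\Bigl\{\,\Bigl|D(0)\setminus\bigcup_{x\in S}D(x)\Bigr| \;:\; S\subseteq P\Bigr\}.
\]
The integer $L$ and the finite set $Q$ depend only on $K$, $r$ and $d$. Translating $x_m$ to the origin shows that $g_m(j)\in Q$ for every placement and all $m$ and $j$.

\begin{lem}\label{lem:top}
Every file $j$ in a best response satisfies $a_j\ge a_L$.
\end{lem}
\begin{proof}
If $J<L$ then $a_L=0$, so assume $J\ge L$. The neighbours of the cache hold at most $KM=L-K$ files. Thus at least $K$ of the files $1,\dots,L$ are held by no neighbour, and each of these has score at least $a_L\pi r^2$. A file with $a_j<a_L$ has a strictly smaller score than all of them, so it is not chosen.
\end{proof}

\subsection{Complexity analysis}

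We can now prove the main result.

\begin{thm}\label{thm:main}
For every cache capacity $K$, radius $r$ and grid spacing $d$ there is a constant $C=C(K,r,d)$ with the following property. For any $N$ caches at distinct grid points, any catalog size $J\ge K$, any popularities and any initial placement, the round-robin best response dynamics reaches a Nash equilibrium within $CN^2$ iterations.
\end{thm}

\begin{proof}
\emph{A walk with finitely many possible steps.}
For $j\ge1$ let $\mathbf{e}_j$ be the unit vector of $\mathbb{R}^L$ in coordinate $\min(j,L)$. Put
\[
\mathbf{a}=(a_1,\dots,a_L),\qquad \mathbf{v}(\B)=\sum_{j=1}^J|U_j(\B)|\,\mathbf{e}_j .
\]
Each of the $KN$ stored copies covers an area $\pi r^2$, so $\|\mathbf{v}(\B)\|_1\le\pi r^2KN$. From the end of the first round onwards, Lemma~\ref{lem:top} shows that every stored file $j>L$ has $a_j=a_L$. Hence, from then on,
\begin{equation}\label{eq:linear}
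H(\B)=\mathbf{a}\cdot\mathbf{v}(\B).
\end{equation}
In one iteration a cache $m$ adds at most $K$ files and drops at most $K$ files, and each such file $j$ changes $\mathbf{v}$ by $\pm g_m(j)\mathbf{e}_j$. The change in $\mathbf{v}$ therefore lies in the set $Z$ of all sums of at most $2K$ vectors $\pm q\,\mathbf{e}_i$ with $q\in Q$ and $i\le L$. This set is finite and depends only on $K$, $r$ and $d$.

\emph{One vector for each sign pattern.}
The \emph{sign pattern} of $\mathbf{w}\in\mathbb{R}^L$ is the map $Z\to\{-1,0,1\}$ given by $\mathbf{z}\mapsto\operatorname{sign}(\mathbf{w}\cdot\mathbf{z})$. There are finitely many patterns. For each pattern that occurs, fix one vector $\mathbf{w}$ that has it. Since $Z$ is finite, we can scale this vector by a positive factor so that every positive value of $\mathbf{w}\cdot\mathbf{z}$, $\mathbf{z}\in Z$, is at least $1$. Let $c$ be the largest norm $\|\mathbf{w}\|_\infty$ among the vectors so fixed. These choices involve only $Z$, so $c$ depends only on $K$, $r$ and $d$.

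\emph{Counting.}
Let $\mathbf{w}$ be the fixed vector with the same sign pattern as $\mathbf{a}$. Consider an iteration after the first round, and let $\mathbf{z}\in Z$ be the change in $\mathbf{v}$. By Theorem~\ref{thm:potential} and~\eqref{eq:linear}, $\mathbf{a}\cdot\mathbf{z}$ is positive if the iteration is improving and zero otherwise. So $\mathbf{w}\cdot\mathbf{v}$ grows by at least $1$ in the first case and is unchanged in the second. The absolute value of $\mathbf{w}\cdot\mathbf{v}$ never exceeds $c\pi r^2KN$. The number $T$ of improving iterations after the first round thus satisfies
\begin{equation}\label{eq:count}
T\le 2c\pi r^2KN .
\end{equation}
One of the rounds $2,\dots,T+2$ has no improving iteration. During that round the placement does not change and every cache holds a best response, so it is a Nash equilibrium. The number of iterations up to the end of that round is at most $(T+2)N\le CN^2$, with $C=2c\pi r^2K+2$.
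\end{proof}

Theorem~\ref{thm:main} gives~\eqref{eq:target} with $\kappa_1=1/C$ and $\kappa_2=0$, and hence with any $\kappa_2\ge0$.

\section{Discussion and Conclusion}\label{sec:discussion}

We have shown that, for fixed $K$, $r$ and $d$, round-robin best response on a grid reaches a Nash equilibrium in $O(N^2)$ iterations, uniformly over all catalogs and popularities. We close with three comments on the scope of this result.

First, in~\cite{AGS17} the constants in~\eqref{eq:target} are introduced through Theorem~5 of that paper. It claims that, under polynomial scaling, every improving update from $\B$ to $\tilde\B$ satisfies
\begin{equation}\label{eq:gain}
f(\B)-f(\tilde\B)\ge\kappa_1N^{-1}J^{-\kappa_2}.
\end{equation}
If a family of instances does satisfy~\eqref{eq:gain}, then~\eqref{eq:target} holds with the same constants, because $0\le f\le1$ and every round that starts outside equilibrium has an improving iteration. Appendix~\ref{app:example} shows that in general no constants satisfy~\eqref{eq:gain}. The substance of the convergence theorem is that constants for~\eqref{eq:target} exist nonetheless, and this is what we have proved.

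Second, the count~\eqref{eq:count} remains valid if caches may move from one best response to another without gain, since such a move has $\mathbf{a}\cdot\mathbf{z}=0$ and hence $\mathbf{w}\cdot\mathbf{z}=0$. The round-robin algorithm of~\cite[Section~6.1]{AGS17}, which stops after a round without improvement, therefore stops within $CN^2$ iterations however it breaks ties. Our convention on ties is used only to conclude that such a round ends in an equilibrium.

Third, our constant $C$ depends on $K$ and is not explicit. The value proposed for $\kappa_1$ in the appendix of~\cite{AGS17} does not involve $K$, but it comes from the step that is refuted below, and we do not recover it. We leave open whether the number of iterations stays polynomial under polynomial scaling when the capacity is allowed to grow with the catalog.

\appendix

\section{An update with exponentially small gain}\label{app:example}

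This appendix is not needed for Theorem~\ref{thm:main}. It shows that~\eqref{eq:gain} fails even for $N=2$ and $K=1$.

Take $d=r$ and two caches at adjacent grid points, and let $\theta=|\bar A_1\setminus\bar A_2|/(\pi r^2)$, so that $0<\theta<1$. For $J\ge2$ define
\[
a_1=\frac1W,\qquad a_2=\dots=a_J=\frac{\theta+(1-\theta)2^{-J}}{W},
\]
where the normalizing constant satisfies $1\le W\le J$. These popularities are nonincreasing and at least $\theta/J$, so they scale polynomially in the sense of~\cite{AGS17}.

Let both caches start with the most popular file, as in the round-robin algorithm of~\cite{AGS17}. At cache~$1$, file~$1$ has score $\theta\pi r^2/W$, and every other file has a score that is larger by $(1-\theta)2^{-J}\pi r^2/W$. The first iteration is therefore improving, and
\[
0<f(\B)-f(\tilde\B)=\frac{(1-\theta)\,2^{-J}\,\pi r^2}{W\,|\Acov|}<2^{-J}.
\]
For any $\kappa_1>0$ and $\kappa_2\ge0$ this contradicts~\eqref{eq:gain} once $J$ is large.

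The step that fails is Lemma~4 of~\cite{AGS17}. It derives a lower bound on a nonzero difference of two scores from lower bounds on the popularities and on the nonzero differences of areas. As the example shows, these do not keep two products $a_ig_m(i)$ and $a_jg_m(j)$ apart.

\end{document}
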